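# Imputability of Saturated Conditional Independence over Fixed and Undetermined Sets of Incomplete Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Over incomplete random variables, a conditional independence statement is tested only on conditions without missing data. We ask when passing this test guarantees that the missing data can be filled in so that all given statements hold classically. Sets of saturated statements with this guarantee are called imputable. Every single statement is imputable, as is the set of statements of any Markov network, but closure under classical implication is not sufficient. We characterize the imputable sets by one combinatorial condition, for every choice of variables that are declared complete. If the condition holds, a deterministic polynomial-time procedure completes every model, and the models with missing data are exactly the self-censored complete models. If it fails, then some model has an observed support that no complete model can produce. Deciding imputability is coNP-complete. The results extend to undetermined sets of random variables and to multivalued dependencies with null markers.

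## 1 INTRODUCTION

Saturated conditional independence (SCI) statements describe how a joint distribution decomposes, and they underlie the theory of Markov networks [Geiger and Pearl (1993)]. Link (2013a) extended them to random variables that may take a marker $-$ for missing data. In this extension, $I(Y,Z|X)$ requires $Y$ and $Z$ to be independent given each assignment of $X$ that contains no marker. The implication problem is well understood for fixed sets of variables [Link (2013a)], for undetermined sets [Koehler and Link (2014)], and when some variables are declared complete [Link (2013b)].

Often the statements are beliefs about quantities that exist whether or not they were recorded. One would then like to read their satisfaction as saying that the observations are consistent with these beliefs. This reading can be wrong. Take three sensors $a,b,c$, any two of which are believed to be independent given the third:
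$$\Sigma_1=\{I(a,b|c),\ I(a,c|b),\ I(b,c|a)\}.$$
Suppose that sensor $c$ never reports, and that we observe the following distribution.

| $a$ | $b$ | $c$ | $P$ |
|---|---|---|---|
| 0 | 0 | $-$ | 1/3 |
| 0 | 1 | $-$ | 1/3 |
| 1 | 1 | $-$ | 1/3 |

This model satisfies $\Sigma_1$, yet no way of filling in $c$ preserves $\Sigma_1$. By $I(b,c|a)$, the filled-in value has the same distribution in the first two rows. By $I(a,c|b)$, it has the same distribution in the last two. So $c$ is independent of $ab$, and $I(a,b|c)$ makes $a$ and $b$ independent, which they are not.

Some classical inference rules are unsound under missing data, but that does not explain the example. The set $\Sigma_1$ already contains every non-trivial SCI statement that it implies classically, as three copies of one fair coin show.

We therefore ask: *for which sets $\Sigma$ can every model of $\Sigma$ with missing data be completed to a model of $\Sigma$ without missing data?*

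**Contribution.** Section 2 defines these sets, which we call imputable. Section 3 states the main theorem: a set is imputable if and only if it satisfies a *chain condition*. One consequence is an exact description of what can be observed of a Markov network under self-censoring. Sections 4 and 5 prove the two directions of the theorem. Section 6 shows that one additional variable captures imputability over undetermined sets of variables, and Section 7 transfers the theorem to database relations. In Section 8 we show that imputation takes polynomial time for imputable sets, while recognizing these sets is coNP-complete. Sections 9 and 10 discuss earlier work and summarize.

## 2 COMPLETIONS OF PROBABILITY MODELS

Let $V$ be a finite set of random variables. Juxtaposition of sets denotes union. Each variable has a finite domain, consisting of *data values* and the marker $-$. A *tuple* is an assignment of $V$, and a *model* is a probability distribution $P$ on tuples.

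An SCI statement $I(Y,Z|X)$ consists of disjoint sets with $XYZ=V$. We call $X$ its *condition* and $Y,Z$ its *sides*, and abbreviate it by $I(Y|X)$. Following Link (2013a), $P$ *satisfies* the statement if
$$P(\mathbf x,\mathbf y,\mathbf z)\,P(\mathbf x)=P(\mathbf x,\mathbf y)\,P(\mathbf x,\mathbf z)$$
for all marker-free assignments $\mathbf x$ of $X$ and all assignments $\mathbf y,\mathbf z$ of $Y,Z$.

For $S\subseteq V$, an *$S$-model* is a model in which the variables of $S$ take the marker with probability zero. A $V$-model is called *complete*. The setting of Koehler and Link (2014) is $S=\emptyset$.

**Definition 1** *Let $P$ be a model, and let $Q$ be a complete model, possibly over larger finite domains.*

1. *$Q$ is a* completion *of $P$ if there are jointly distributed random tuples $t$ and $t^*$, with distributions $P$ and $Q$, such that $t^*$ agrees with $t$ wherever $t$ has a data value.*
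2. *$P$ is a* censoring *of $Q$ if there are sets $F_v$ of data values, $v\in V$, such that $P$ results from $Q$ by replacing each value of $v$ that lies in $F_v$ by the marker.*

*A set $\Sigma$ of SCI statements is* $S$-imputable *over $V$ if every $S$-model of $\Sigma$ has a completion that satisfies $\Sigma$.*

Completions allow any mechanism by which data go missing. Censoring is the special mechanism in which each variable is hidden according to its own value alone.

Larger domains are needed even for the single statement $I(a,b|c)$. If $c$ is always missing and $a=b$ takes $k$ values, then a completion that satisfies the statement needs $k$ values for $c$.

**Proposition 2** *Every censoring of a complete model of $\Sigma$ satisfies $\Sigma$.*

**Proof** Let $I(Y,Z|X)\in\Sigma$, and let $\mathbf x$ be marker-free and of positive probability after censoring. The event $X=\mathbf x$ is the same before and after censoring. Given this event, the censored $Y$ and $Z$ are functions of the uncensored $Y$ and $Z$, which are independent. ∎

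For tuples $s,t$ we write
$$N(t)=\{v\mid t(v)=-\},\qquad D(s,t)=\{v\mid s(v)\ne t(v)\}\cup N(s)\cup N(t).$$
The tuple $s[Y{\leftarrow}t]$ agrees with $t$ on $Y$ and with $s$ elsewhere. *Exchanging* $s$ and $t$ on $Y$ produces the two tuples $s[Y{\leftarrow}t]$ and $t[Y{\leftarrow}s]$. If $Y$ and $Z$ partition $D(s,t)$, then exchanging on $Y$ and exchanging on $Z$ produce the same two tuples.

The next lemma is the usual description of independence by $2\times2$ minors.

**Lemma 3** *A model $P$ satisfies $I(Y,Z|X)$ if and only if*
$$P(s)\,P(t)=P(s[Y{\leftarrow}t])\,P(t[Y{\leftarrow}s])\tag{1}$$
*for all $s,t$ in the support of $P$ with $D(s,t)\subseteq YZ$.*

**Proof** The statement says that for each marker-free $\mathbf x$ the matrix $(P(\mathbf x,\mathbf y,\mathbf z))_{\mathbf y,\mathbf z}$ has rank at most one. This is (1) for all tuples with $D(s,t)\subseteq YZ$. Pairs in the support suffice, because the exchanged pair yields the same equation with its two sides reversed. ∎

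## 3 THE CHAIN CONDITION

Fix $V$, $S$ and $\Sigma$. Disjoint sets $Y,Z\subseteq V$ are *separated*, written $Y\perp Z$, if every $S$-model of $\Sigma$ satisfies $I(Y,Z|V-YZ)$. In this case $(Y,Z)$ is a *split* of $YZ$. The triviality, symmetry, union and weak union rules are sound [Link (2013a); Koehler and Link (2014)]. In our notation they say the following.

- **(S1)** If $Y\perp Z$, $Y'\subseteq Y$ and $Z'\subseteq Z$, then $Y'\perp Z'$.
- **(S2)** For each $U\subseteq V$, the sets $Y\subseteq U$ with $Y\perp U-Y$ form a Boolean algebra of subsets of $U$.

The atoms of this algebra are the *blocks* of $U$. They form the independence basis of $V-U$.

By Lemma 3 and (S1), an $S$-model satisfies $\Sigma$ if and only if (1) holds for all $s,t$ in its support and all splits $(Y,Z)$ of $D(s,t)$. Call a set of tuples *closed* if it contains the results of all such exchanges between its members. Thus the support of an $S$-model of $\Sigma$ is closed. Conversely, the uniform distribution on a finite non-empty closed set satisfies $\Sigma$.

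The next lemma is a form of known results on $S$-models [Hartmann and Link (2012); Link (2013b)]. We include a proof.

**Lemma 4**

1. *If $B$ is a block of $U$ and $N=(U-B)-S$, then $B$ is a block of $BN$.*
2. *The blocks of $U$ can be computed in polynomial time.*
3. *If $S=\emptyset$, then two variables of $U$ lie in different blocks if and only if they lie on different sides of some statement in $\Sigma$ whose condition is disjoint from $U$.*

**Proof** We first prove a rule. Let $B\subseteq U$ be any set with $B\perp U-B$, and put $N=(U-B)-S$. Then
$$Y\subseteq B\ \text{ and }\ Y\perp (B-Y)N\quad\text{imply}\quad Y\perp U-Y.\tag{2}$$
Take an $S$-model of $\Sigma$ and condition on a marker-free assignment of $V-U$ of positive probability. Then $B$ is independent of $U-B$. So the distribution of $B$ does not change if we further condition on an assignment of $(U-B)\cap S$ of positive probability. That assignment is marker-free, and hence it makes $Y$ and $B-Y$ independent. Therefore $Y$, $B-Y$ and $U-B$ are mutually independent, which proves (2).

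For part 1, we have $B\perp N$, so $B$ is a union of blocks of $BN$. By (2), each of them equals $B$.

For part 2, fix $u\in U$ and start with $B=U$. Throughout, $N$ denotes $(U-B)-S$. While some $I(Y,Z|X)\in\Sigma$ has $BN\subseteq YZ$ and both of its sides meet $B$, replace $B$ by whichever of $B\cap Y$ and $B\cap Z$ contains $u$. By (S1), (S2) and (2), this preserves $B\perp U-B$.

On termination, take two equally likely tuples, one all 0 on $B$ and one all 1 on $B$. Let both have markers on $N$ and 0 elsewhere. By Lemma 3, this $S$-model satisfies $\Sigma$ and violates every statement with condition $V-U$ that divides $B$. So $B$ is the block of $u$.

If $S=\emptyset$, then $BN=U$ throughout, which gives part 3. ∎

We also need separation when a set $N$ of variables is not conditioned on. For disjoint $Y,Z,N$, write $Y\perp_N Z$ if no block of $YZN$ meets both $Y$ and $Z$. Equivalently, $YN_1\perp ZN_2$ for some partition of $N$ into possibly empty sets $N_1,N_2$. By (S1), this implies $Y\perp Z$.

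A non-empty set $A\subseteq V-N$ is *$N$-connected* if it lies in one block of $AN$. It is *connected* if it is $\emptyset$-connected. Property (S1) gives the first of the following facts, and the other two follow from the first.

- **(C1)** An $N$-connected set $A$ lies on one side of every split of every superset of $AN$.
- **(C2)** A connected set disjoint from $N$ is $N$-connected. The union of two intersecting $N$-connected sets is $N$-connected.
- **(C3)** If $A$ and $B$ are $N$-connected and $AB$ is not, then $A$ and $B$ are disjoint and $A\perp_N B$.

**Definition 5** *Let $N\subseteq V-S$. An* $N$-chain *is a sequence $A_1,\dots,A_m$ of $N$-connected sets such that $A_i\perp N$ for all $i$, and $A_iA_{i+1}$ is $N$-connected for all $i<m$. Its* range *is $A_1\cup\dots\cup A_m$.*

*The set $\Sigma$ satisfies the* chain condition *for $S$ if, for every $N\subseteq V-S$, every $N$-chain, and all subsets $Y,Z$ of its range,*
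$$Y\perp Z\quad\text{implies}\quad Y\perp_N Z.$$

The idea is that the values imputed for $N$ cannot react to a change inside a single $A_i$. They therefore cannot react to a succession of such changes, and so cannot explain a dependence between $Y$ and $Z$.

A *violation* is a choice of $N$, a chain, $Y$ and $Z$ for which the implication fails. In a violation the sets $Y,Z,N$ are non-empty. By (S1), any two variables taken from two different ones of these three sets are separated.

**Theorem 6** *For every $V$, every $S\subseteq V$ and every set $\Sigma$ of SCI statements over $V$, the following are equivalent:*

1. *$\Sigma$ is $S$-imputable.*
2. *$\Sigma$ satisfies the chain condition for $S$.*
3. *Every $S$-model of $\Sigma$ is a censoring of a complete model of $\Sigma$ whose support has the same size.*

Clearly 3 implies 1. Section 4 shows that 2 implies 3, and Section 5 shows that 1 implies 2. We first illustrate the theorem.

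**Example 7** Let $S=\emptyset$. For $\Sigma_1$, the sequence $\{a\},\{b\}$ is a $\{c\}$-chain. We have $a\perp b$ but not $a\perp_c b$, so this is a violation.

For a less symmetric example, take $V=\{a,b,c,d,e\}$ and
$$\Sigma_2=\{I(e|a),\ I(e|b),\ I(d|ac),\ I(d|bc),\ I(d|ce)\}.$$
The sequence $acd,\ bcd$ is an $\{e\}$-chain, and $d\perp ab$. The set $abde$ is a single block, since it meets the condition of every statement. So $\Sigma_2$ is not imputable either.

For an undirected graph $G$ on $V$, let $\Sigma_G$ consist of all SCI statements whose sides are not joined by an edge. Its complete models are the distributions with the global Markov property for $G$.

**Corollary 8** *The following sets are $S$-imputable for every $S$: each $\Sigma_G$, each single statement, and each set of the form $\{I(v|X_1),\dots,I(v|X_k)\}$ with $v\in V$. In particular, a model satisfies $\Sigma_G$ if and only if it is a censoring of a complete model with the global Markov property for $G$.*

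**Proof** It suffices to treat $S=\emptyset$. For $\Sigma_G$, Lemma 4 shows that $Y\perp Z$ holds exactly when no edge joins $Y$ and $Z$. No edge joins the range of an $N$-chain to $N$. Inside this range, $Y\perp Z$ therefore implies $Y\perp ZN$.

A single statement $I(Y,Z|X)$ has the same models as $\Sigma_G$, where $G$ is the union of the cliques on $XY$ and $XZ$.

For the third family, two variables other than $v$ are never separated, whereas a violation requires three pairwise separated variables.

The last assertion follows from Theorem 6 and Proposition 2. ∎

Neither positivity nor chordality is needed for Markov networks. The third family also shows that any two statements of $\Sigma_1$ form an imputable set.

## 4 CONSTRUCTING IMPUTATIONS

Throughout this section, $\Sigma$ satisfies the chain condition for $S$. We begin with its consequences for chains of length one and two.

**Lemma 9**

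1. *Every block of every set is connected.*
2. *Let $M\subseteq V-S$, and let $A,B$ be connected sets with $A\perp M$ and $B\perp M$. If $AB$ is not connected, then $A\perp BM$.*

**Proof** 1. Let $B$ be a block of $U$ and put $N=(U-B)-S$. By Lemma 4, $B$ alone is an $N$-chain. A split $(Y,Z)$ of $B$ therefore has $Y\perp_N Z$. Since $B$ is $N$-connected, one of $Y,Z$ is empty.

2. By (C3), the sets $A$ and $B$ are disjoint and $A\perp B$. If $AB$ were $M$-connected, then $A,B$ would be an $M$-chain, and the chain condition would give $A\perp_M B$, a contradiction. So $AB$ is not $M$-connected, and (C3) gives $A\perp_M B$.

The block $E$ of $ABM$ that contains $A$ thus lies in $AM$. It is connected by part 1, and $A\perp E-A$. Hence $E=A$. ∎

We now remove the markers of one variable at a time.

**Theorem 10** *Let $P$ be an $S$-model of $\Sigma$ and let $v\in V-S$. In every tuple of the support that has a marker at $v$, this marker can be replaced by a data value outside the original domain of $v$, so that the resulting model satisfies $\Sigma$.*

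**Proof** Let $R$ be the support of $P$ and $R_v=\{t\in R\mid t(v)=-\}$. Tuples $s,t\in R_v$ form an *$A$-step* if

- $A$ is a block of $D(s,t)$,
- $v\notin A$, and
- $s$ and $t$ agree outside $A$.

Then $A$ is connected by Lemma 9, and $A\perp N(s)-A$. Let $\sim$ be the equivalence relation on $R_v$ generated by all steps.

For $t\in R_v$, obtain $t'$ by replacing the marker at $v$ with the $\sim$-class of $t$, regarded as a new data value. For $t\in R-R_v$, put $t'=t$. Define $P'(t')=P(t)$. We prove three claims and then show that $P'$ satisfies $\Sigma$.

*Claim 1. Let $s\in R_v$ and $t\in R$, and let $(Y,Z)$ be a split of $D(s,t)$ with $v\in Z$. Then $s[Y{\leftarrow}t]\sim s$.*

Write $Y$ as a union of distinct blocks $A_1,\dots,A_k$ of $D(s,t)$. Put $r_0=s$ and $r_j=s[A_1\cdots A_j{\leftarrow}t]$. By (1), every $r_j$ lies in $R_v$. Moreover,
$$A_j\subseteq D(r_{j-1},r_j)\subseteq D(s,t).$$
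The set $A_j$ is connected and separated from the rest of $D(s,t)$, so it is a block of $D(r_{j-1},r_j)$. Hence $r_{j-1},r_j$ form a step. This proves Claim 1.

*Claim 2. Let $r,s$ form an $A$-step and let $r,t$ form a $B$-step, where $AB$ is not connected. Put $w=t[A{\leftarrow}s]$. Then $P(r)P(w)=P(s)P(t)$, the tuples $t,w$ form an $A$-step, and the tuples $s,w$ form a $B$-step.*

The sets $A$ and $B$ are disjoint, and $D(s,t)=ABM$ for $M=N(r)-AB$. Both $A$ and $B$ are separated from $M$, and $M\subseteq V-S$. Lemma 9 gives $A\perp BM$ and $B\perp AM$.

Exchanging $s$ and $t$ on $A$ produces $r$ and $w$. This gives the product formula, and so $w\in R_v$. Since $A\subseteq D(t,w)\subseteq ABM$, the set $A$ is a block of $D(t,w)$. Likewise, $B$ is a block of $D(s,w)$. This proves Claim 2.

*Claim 3. Let $s,t$ lie in one $\sim$-class $C$, and let $(Y,Z)$ be a split of $D(s,t)-\{v\}$. Then exchanging $s$ and $t$ on $Y$ produces members of $C$, and (1) holds.*

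Consider all sets $A$ such that some two tuples of $C$ form an $A$-step. Join two of these sets if their union is connected. Let $\mathcal A_1,\dots,\mathcal A_q$ be the components of the resulting graph, and put $T_i=\bigcup\mathcal A_i$. By (C2), the sets $T_i$ are pairwise disjoint. None of them contains $v$, and all members of $C$ agree outside their union.

Fix $i$, and write tuples as $(\alpha,\beta)$, where $\alpha$ is the part on $T_i$. Call an $A$-step in $C$ *horizontal* if $A\in\mathcal A_i$, and *vertical* otherwise. Horizontal steps change only $\alpha$, and vertical steps change only $\beta$. By Claim 2, a horizontal and a vertical step at a common tuple extend to a square whose opposite steps use the same sets.

Consequently, any path of steps in $C$ can be rearranged so that its horizontal steps come first. Also, a horizontal and a vertical path from a common tuple extend, square by square, to a full grid. Any two members $(\alpha,\beta)$ and $(\alpha',\beta')$ of $C$ are therefore opposite corners of a grid inside $C$. Multiplying the product formulas of its squares and cancelling gives
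$$P(\alpha,\beta)\,P(\alpha',\beta')=P(\alpha',\beta)\,P(\alpha,\beta').$$

We draw two conclusions.

(a) Under $P(\cdot\mid C)$, each $T_i$ is independent of all other variables. So $T_1,\dots,T_q$ are mutually independent, and $C$ is the Cartesian product of its projections on them, together with a constant part.

(b) For all $A\in\mathcal A_i$ and all $r=(\alpha,\beta)\in C$, we have $A\perp N(r)-T_i$. Indeed, an $A$-step at a tuple $(\alpha_0,\beta_0)\in C$ can be carried along a vertical path to an $A$-step at $(\alpha_0,\beta)$.

Suppose first that $s$ and $t$ agree outside one $T_i$. Put $N=N(s)-T_i$, so that $v\in N\subseteq V-S$ and
$$D(s,t)=(Y\cap T_i)(Z\cap T_i)N.$$
By (b) and (C2), a walk that visits all of $\mathcal A_i$ is an $N$-chain with range $T_i$. The chain condition yields a split $\big((Y\cap T_i)N_1,\ (Z\cap T_i)N_2\big)$ of $D(s,t)$. Exchanging along this split produces the same two tuples as exchanging on $Y$. So (1) holds. Both tuples lie in $C$ by Claim 1, applied to the side of the split that does not contain $v$.

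In general, apply this special case to $s$ and $s[T_i{\leftarrow}t]$, which lies in $C$ by (a), using the restriction of the split $(Y,Z)$. Let $p_i(r)$ be the probability under $P(\cdot\mid C)$ of the $T_i$-part of $r$. Cancelling the other factors in (a), we obtain
$$p_i(s)\,p_i(t)=p_i(s[Y{\leftarrow}t])\,p_i(t[Y{\leftarrow}s]).$$
Multiplying over $i$ proves Claim 3.

To finish, let $s,t\in R$ and let $(Y,Z)$ be a split of $D(s',t')$. It suffices to show that (1) holds for $P$, and that this exchange commutes with the map $r\mapsto r'$.

*Case 1.* Both tuples lie in $R_v$ and $s\sim t$. Then $D(s',t')=D(s,t)-\{v\}$, and Claim 3 gives both assertions.

*Case 2.* Otherwise $D(s',t')=D(s,t)$, so (1) holds for $P$. If $v\notin D(s,t)$, then the map changes none of the four tuples. If $v\in D(s,t)$, we may assume that $v\in Z$. Should $s$ have a marker at $v$, Claim 1 shows that $s[Y{\leftarrow}t]$ receives the same new value as $s$. The same holds for $t$ and $t[Y{\leftarrow}s]$. So the exchange commutes with the map. ∎

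Apply Theorem 10 successively to all variables in $V-S$. The result is a complete model of $\Sigma$ whose support has the same size as that of $P$. Censoring the new values recovers $P$. Hence 2 implies 3 in Theorem 6.

## 5 CONSTRUCTING OBSTRUCTIONS

We now show that every violation gives a model that cannot be completed. Each variable of this model will be either always missing or never missing.

Let $N\subseteq V-S$, and let $R$ be a finite non-empty set of tuples with $N(r)=N$ for all $r\in R$. We call $R$ *realizable* if the support of some complete model of $\Sigma$ has the same projection on $V-N$ as $R$. If a model with support $R$ has a completion that satisfies $\Sigma$, then $R$ is realizable.

**Lemma 11** *Let $R$ be realizable. Let $s=r_0,\dots,r_k=t$ be members of $R$ such that each $r_j$ agrees with $r_{j-1}$ outside some set $L_j$ with $L_j\perp N$. Suppose that $s$ and $t$ agree outside $YZ\subseteq V-N$, where $Y\perp Z$. Then $s[Y{\leftarrow}t]\in R$.*

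**Proof** Let $R^*$ be the support that realizes $R$. Write $r^{\mathbf n}$ for the tuple $r$ with its markers replaced by the assignment $\mathbf n$ of $N$. Choose $\mathbf n$ with $s^{\mathbf n}\in R^*$.

Suppose that $r_{j-1}^{\mathbf n}\in R^*$, and choose $\mathbf n'$ with $r_j^{\mathbf n'}\in R^*$. These two marker-free tuples agree outside $L_jN$. Exchanging them on $L_j$ shows that $r_j^{\mathbf n}\in R^*$. By induction, $t^{\mathbf n}\in R^*$.

Now exchange $s^{\mathbf n}$ and $t^{\mathbf n}$ on $Y$, and project on $V-N$. ∎

The task is to join $s$ and $t$ by such a path inside a closed set that omits $s[Y{\leftarrow}t]$.

**Theorem 12** *If the chain condition fails, then for some $N\subseteq V-S$ there is a finite non-empty closed set $R$ of tuples, all with markers exactly on $N$, that is not realizable.*

**Proof** Suppose first that some block $B$ of some set $U$ has a split $(Y,Z)$ with non-empty sides. Put $N=(U-B)-S$. Let $s$ be all 0 on $B$ and $t$ all 1 on $B$, both with markers on $N$ and 0 elsewhere. By Lemma 4, $B$ is a block of $D(s,t)=BN$. So $R=\{s,t\}$ is closed. Since $B\perp N$ and $s[Y{\leftarrow}t]\notin R$, Lemma 11 shows that $R$ is not realizable.

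We may now assume that all blocks are connected. Take a violation, consisting of $N$, an $N$-chain with range $T$, and sets $Y_0,Z_0$. Some block $E$ of $Y_0Z_0N$ meets both $Y_0$ and $Z_0$. Put
$$Y=Y_0\cap E,\qquad Z=Z_0\cap E,\qquad W=YZ.$$
Then $Y$ and $Z$ are non-empty and $Y\perp Z$. The set $W$ is $N$-connected, because $E$ is connected and $W\subseteq E\subseteq WN$.

*Step 1. A word and its ideals.* Call two members of the chain *linked* if their union is $N$-connected. Intersecting members are linked, and in particular each member is linked to itself. Number the distinct members as $A_1,\dots,A_m$ so that $A_1$ meets $W$ and each later member is linked to an earlier one.

Form a word $L_1,\dots,L_\ell$ of $2m+1$ *rounds*. Each of the first $2m$ rounds lists $A_1,\dots,A_m$, and the last lists $A_m,\dots,A_1$. Round $m+1$ is the *middle* round.

Two positions are linked if their sets are. A set $J$ of positions is an *ideal* if, together with any position, it contains all earlier positions linked to it. For any set $J$ of positions, put $L(J)=\bigcup_{p\in J}L_p$ and let $\bar J$ be the complement of $J$. Ideals have three properties.

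(i) *An ideal that meets the last round contains the middle round. An ideal that meets the middle round contains the first round.* Indeed, a position in an ideal forces into it all linked positions of the preceding round. Going back $m$ rounds reaches all $m$ sets.

(ii) *For an ideal $J$, each of $L(J)$ and $L(\bar J)$ is either empty, or $N$-connected and a superset of $A_1$.* Every position except the first is linked to an earlier one, and every position except the last is linked to a later one. Since $L_1=L_\ell=A_1$, the assertion follows by induction from (C2).

(iii) *For $u\in T$, an ideal contains an initial segment of the positions $p$ with $u\in L_p$.* This holds because those positions are pairwise linked.

*Step 2. The tuples.* For $u\in T$, let $c_J(u)$ be the number of positions $p\in J$ with $u\in L_p$. Let $n_u$ be the number of all positions with $u\in L_p$. For each ideal $J$ define
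$$t_J(u)=\begin{cases}-&\text{if }u\in N,\\ c_J(u)&\text{if }u\in W,\\ c_J(u)\bmod n_u&\text{if }u\in T-W,\\ 0&\text{otherwise.}\end{cases}$$
Let $R$ be the set of these tuples.

*Step 3. The set $R$ is closed.* Let $J,K$ be ideals and let $(Y',Z')$ be a split of $D(t_J,t_K)$. We show that $t_J[Y'{\leftarrow}t_K]\in R$.

*Case 1.* Some $u\in T$ has $\{c_J(u),c_K(u)\}=\{0,n_u\}$, say $c_J(u)=0$. By (i), the ideal $J$ avoids the middle round and $K$ contains it. By (iii), $c_J(w)<c_K(w)$ for every $w\in T$. So $t_J$ and $t_K$ agree at $w\in T$ exactly when $w\notin W$, $c_J(w)=0$ and $c_K(w)=n_w$. They therefore differ exactly on
$$W\cup L(J)\cup L(\bar K).$$
This set is $N$-connected by (ii) and (C2), since $A_1$ meets $W$. By (C1), it lies on one side of the split. The exchange only reproduces $t_J$ and $t_K$.

*Case 2.* There is no such $u$. Then reduction modulo $n_u$ identifies no two different counts of $J$ and $K$. By (iii), the two tuples differ exactly on $L(J\triangle K)$. By (C1), each $L_p$ with $p\in J\triangle K$ lies on one side of the split, and linked positions of $J\triangle K$ have their sets on the same side. Put
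$$J'=(J\cap K)\cup\{p\in K-J\mid L_p\subseteq Y'\}\cup\{p\in J-K\mid L_p\subseteq Z'\}.$$

We check that $J'$ is an ideal. Let $p\in J'$, and let $p'<p$ be linked to $p$. If $p\in J\cap K$, then $p'\in J\cap K$. If $p\in K-J$, then $p'\in K$. So either $p'\in J\cap K$, or $p'\in K-J$ and $L_{p'}$ lies on the same side as $L_p$. The case $p\in J-K$ is symmetric. In every case $p'\in J'$.

On the positions whose sets contain a variable $u$, the ideal $J'$ agrees with $K$ if $u\in Y'$, and with $J$ otherwise. Hence $t_J[Y'{\leftarrow}t_K]=t_{J'}\in R$.

*Step 4. The set $R$ is not realizable.* Every prefix of the word is an ideal. The prefixes give a path in $R$ from $s=t_\emptyset$ to $t=t_{\{1,\dots,\ell\}}$ whose $p$-th move changes only $L_p$, and $L_p\perp N$. The tuples $s$ and $t$ differ exactly on $W=YZ$.

If $R$ were realizable, Lemma 11 would give an ideal $J$ with $t_J=s[Y{\leftarrow}t]$. For $y\in Y$ and $z\in Z$, this means that $c_J(y)=n_y$ and $c_J(z)=0$. The first equation shows that $J$ meets the last round. By (i), it contains the middle round, which contradicts the second equation. ∎

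The uniform distribution on $R$ is an $S$-model of $\Sigma$ with no completion that satisfies $\Sigma$. Hence 1 implies 2, and Theorem 6 is proved.

## 6 UNDETERMINED SETS OF RANDOM VARIABLES

Koehler and Link (2014) read $I(Y|X)$ over any finite $V\supseteq XY$, with $V-XY$ as its unnamed side. Let $\Sigma$ be a finite set of such statements, let $V_\Sigma$ be the set of variables named in it, and let $S\subseteq V_\Sigma$. We call $\Sigma$ *purely $S$-imputable* if it is $S$-imputable over every finite $V\supseteq V_\Sigma$. As for pure implication, one additional variable is enough.

**Theorem 13** *Let $V$ be any finite proper superset of $V_\Sigma$. Then $\Sigma$ is purely $S$-imputable if and only if it satisfies the chain condition for $S$ over $V$.*

**Proof** By Theorem 6, it suffices to show that imputability over $V$ gives imputability over any finite $V'\supseteq V_\Sigma$. Let $P$ be an $S$-model of $\Sigma$ over $V'$, and choose $v_0\in V-V_\Sigma$.

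Define a model over $V$ as follows. Keep the variables of $V_\Sigma$. Let $v_0$ take as its data value the entire assignment of $V'-V_\Sigma$, markers included. Give all other variables a constant data value. This is an $S$-model of $\Sigma$, so it has a completion that satisfies $\Sigma$.

In this completion, drop the constant variables, decode $v_0$, and replace the decoded markers by a fixed data value. The result is a completion of $P$. It satisfies $\Sigma$, because for each statement we have only applied a function to the unnamed side. ∎

**Example 14** The additional variable matters. Let $S=\emptyset$ and $\Sigma=\{I(a|\emptyset),\,I(b|a)\}$. Over $\{a,b\}$ the second statement is trivial, so $\Sigma$ is imputable by Corollary 8. Over $\{a,b,c\}$, let $a$ be always missing and let $b=c$ be a fair coin. This model satisfies $\Sigma$, but $b$ and $c$ are independent in every complete model of $\Sigma$.

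## 7 DATABASE DEPENDENCIES

A *relation* is a finite set of tuples over $V$, where the domains are now infinite. It is *$S$-total* if it has no markers on $S$. For disjoint $X,Y$, it satisfies the multivalued dependency $X\twoheadrightarrow Y$ of Lien (1982) if it contains $s[Y{\leftarrow}t]$ whenever it contains tuples $s,t$ with the same marker-free assignment of $X$. A *grounding* of a relation replaces each occurrence of the marker by a data value.

**Theorem 15** *Let $\hat\Sigma=\{X\twoheadrightarrow Y\mid I(Y|X)\in\Sigma\}$. Every $S$-total relation that satisfies $\hat\Sigma$ has a grounding that satisfies $\hat\Sigma$ if and only if $\Sigma$ satisfies the chain condition for $S$.*

**Proof** By Lemma 3, a non-empty relation satisfies $\hat\Sigma$ if and only if the uniform distribution on it satisfies $\Sigma$. Under the chain condition, Theorem 10 turns this distribution into the uniform distribution on a suitable grounding.

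If the condition fails, take the relation $R$ of Theorem 12. It is $S$-total and satisfies $\hat\Sigma$. A grounding that satisfies $\hat\Sigma$ would make it realizable. ∎

## 8 ALGORITHM & COMPLEXITY

**Theorem 16** *Given an $S$-imputable set $\Sigma$ and the support of an $S$-model of $\Sigma$, the imputed values of Theorem 10 can be computed for all variables in polynomial time.*

**Proof** For each variable in turn, use Lemma 4 to compute the blocks of $D(s,t)$ for all pairs in the current support. This determines the steps and hence the $\sim$-classes. The size of the support never changes. ∎

The procedure does not consult the probabilities. Recognizing the sets for which it always succeeds is harder.

**Theorem 17** *Deciding from $V$, $S$ and $\Sigma$ whether $\Sigma$ is $S$-imputable is coNP-complete. So is deciding pure $S$-imputability. Both problems are hard already for $S=\emptyset$.*

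**Proof** *Membership.* Take a violation, and link the members of its chain as in Theorem 12. On a shortest path of links, non-consecutive sets are disjoint, so such a path has at most $2|V|$ sets. For each variable of $YZ$ choose a member that contains it, and join these members by shortest paths. This gives a violation whose chain has length at most $2|V|^2$. It can be verified in polynomial time by Lemma 4. Theorem 13 extends the bound to pure imputability.

*Hardness.* Take a formula in conjunctive normal form over $x_1,\dots,x_n$. By adding fresh variables and renumbering, we may assume that it contains the unit clauses $x_1$, $x_2$ and $\neg x_3$. Put
$$G=\{g_0,\dots,g_n\},\qquad H=\{h_1,\dots,h_n\},\qquad V=\{b\}\cup G\cup H,\qquad S=\emptyset.$$
For $i\ge1$, identify $x_i$ with $g_i$ and $\neg x_i$ with $h_i$, so that clauses are subsets of $V$. Put $H_0=H$, and $H_i=H-\{h_i\}$ for $i\ge1$. Let $\Sigma$ consist of

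- $\sigma_i$, with sides $\{b,g_i\}$ and $H_i$, for $0\le i\le n$, and
- $\tau_C$, with sides $\{b\}$ and $V-C-\{b,g_0\}$, for each clause $C$.

We show that the formula is satisfiable if and only if there is a violation. Part 3 of Lemma 4 is used throughout. It shows that none of the following pairs is separated: two members of $G$, two members of $H$, the pair $b,g_0$, and a pair $g_i,h_i$.

Given a satisfying assignment, put
$$Y=\{b\},\qquad Z=\{g_i\mid x_i\text{ is true}\},\qquad N=\{h_i\mid x_i\text{ is false}\}.$$
List $\{b\}$, then $\{g_0\}$, and then the singletons of $Z$. Consecutive sets have a connected union, and each set is separated from $N$ by some $\sigma_i$. So this is an $N$-chain. The statement $\tau_{\{h_3\}}$ gives $Y\perp Z$.

However, $YZN$ meets the condition of every statement. The condition of $\sigma_i$ contains $g_1$ or $g_2$, and that of $\tau_C$ contains $C$. Thus $YZN$ is a single block, and we have a violation.

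Conversely, let $Y,Z,N$ come from a violation. These sets are non-empty, and variables from different ones are separated. So each of $\{b\}$, $G$ and $H$ meets at most one of them. Hence $Y,Z,N$ are, in some order, the set $\{b\}$, a set $G'\subseteq G-\{g_0\}$, and a set $H'\subseteq H$. Moreover, $G'H'$ contains no pair $g_i,h_i$.

Suppose that $N=\{b\}$. Then $G'\perp H'$. Only $\sigma_i$ has $g_i$ and a member of $H$ on different sides. So $G'=\{g_i\}$ and $H'\subseteq H_i$ for some $i$. But then $\sigma_i$ gives $Y\perp_N Z$, a contradiction.

So one of $Y,Z$ is $\{b\}$. If $G'H'$ were disjoint from a clause $C$, then $\tau_C$ would give $b\perp G'H'$, and again $Y\perp_N Z$. Thus $G'H'$ is a consistent set of literals that meets every clause, and the formula is satisfiable.

Finally, $b$ occurs in no condition. Write each statement by naming the side that does not contain $b$. Then $V_\Sigma=V-\{b\}$, and Theorem 13 gives hardness for pure imputability. ∎

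The length of chains in Definition 5 cannot be bounded by a constant. Apply the reduction to $x_1\wedge\dots\wedge x_k\wedge\neg x_{k+1}$ with $k\ge2$, letting $x_{k+1}$ play the role of $x_3$. There is a violation, and every violation has $|G'|\ge k$. A set that is separated from a member of $H$ contains at most one member of $G$. This excludes $N=G'$, so $N=H'$, and the chain needs at least $k$ members to cover $G'$.

## 9 RELATED WORK

The semantics used here goes back to Lien (1982) for relations and to Link (2013a) for distributions. Hartmann and Link (2012) and Link (2013b) added declared complete variables, and Koehler and Link (2014) treated undetermined sets of variables. These papers solve implication problems. Example 7 shows that imputability is not settled by comparing implication with and without missing data.

The closest earlier questions concern other classes of constraints. Levene and Loizou (1997) characterized the sets of functional dependencies for which separate groundings for the individual dependencies guarantee a common grounding. Badia and Lemire (2015) proposed the realizability of null markers as a requirement on any semantics for functional dependencies. Theorem 15 determines exactly when Lien's multivalued dependencies meet the corresponding requirement. Hannula et al. (2025) studied unconditional independence that holds in some or in all groundings. They gave an example of two statements that can be grounded separately but not together. We know of no earlier characterization or complexity classification of imputable sets of SCI statements or multivalued dependencies.

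Three ingredients have precedents. The argument in the introduction is an instance of the intersection property for distributions with connected support [Fink (2011)]. For a Markov network, the class assigned in Theorem 10 records the component of missing variables around $v$ and the values on its boundary. Yang and Chen (2025) also organize imputation by such components, with the different aim of identifying a full-data distribution under assumptions on the missingness. Finally, the ideals in Theorem 12 are the order ideals of a heap of pieces in the sense of Viennot (1986).

## 10 CONCLUSION

Testing SCI statements on marker-free conditions certifies the existence of a complete model behind the data exactly when the chain condition holds. In that case self-censoring explains every observed model, and a completion can be computed from the support alone. This covers all Markov networks. Otherwise, a counterexample exists in which every variable is either always observed or always hidden. The characterization holds for every set of declared complete variables, for fixed and undetermined sets of variables, and for database relations. Although implication is tractable in these settings, imputability is coNP-complete.
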